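# A short proof and a correction of the representation formula for essential intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a graph-measurable random closed set in a Polish space and an ergodic, asymptotically mean stationary dynamical system. Hess, Seri and Choirat represented the essential intersection of such a set, taken for the asymptotic mean, as the intersection of its values along an orbit. They worked with convex values in a Banach space. We prove their formula, almost surely for the asymptotic mean, by recording which members of a countable base the random set misses. Neither an ergodic theorem nor convexity is used. The original statement also asserts the formula almost surely for the initial probability, and a two-point example shows that this assertion is false. Under the initial probability, the formula holds after a finite initial part of the orbit is discarded. For a null-preserving transformation, it holds with nothing discarded if and only if the two probabilities give the same essential intersection.

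*2020 Mathematics Subject Classification.* 26E25, 37A25, 60D05, 90C17.

*Key words and phrases.* Essential intersection, random closed set, asymptotically mean stationary probability, recurrence, robust optimization.

## 1. Introduction

Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space, $E$ a Polish space and $\Gamma$ a random closed subset of $E$. A robust program with objective function $h$ has the form

$$\min h(x)\quad\text{subject to}\quad x\in\Gamma(\omega)\ \text{ for }\mathbb P\text{-almost all }\omega. \tag{1.1}$$

Its feasible set $\wedge(\Gamma)$ is the *essential intersection* of $\Gamma$, a notion that goes back to Hiriart-Urruty [5]. It is also known as the set of fixed points of $\Gamma$ (see [7]). In practice one only observes the constraints $\Gamma(\omega),\Gamma(T\omega),\Gamma(T^2\omega),\dots$ along an orbit of a transformation $T$, and one would like these to determine the feasible set.

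The main result of Hess, Seri and Choirat [4, Theorem 4.1] addresses this question. Suppose that $T$ is ergodic and null-preserving, and that $\mathbb P$ is asymptotically mean stationary with mean $\mathbb P^\star$. Suppose also that $\Gamma$ has nonempty closed convex values in a separable Banach space and that $\wedge(\Gamma)\neq\emptyset$. Their theorem asserts that

$$\wedge^\star(\Gamma)=\bigcap_{i\ge0}\Gamma(T^i\omega) \tag{1.2}$$

both $\mathbb P^\star$-almost surely and $\mathbb P$-almost surely, where $\wedge^\star(\Gamma)$ is the essential intersection for $\mathbb P^\star$. An earlier version appears in [2, Theorem 2.7] and is discussed in [4, Remark 4.6].

The proof in [4] applies an extension of Birkhoff's theorem to functions with values in $\{0,+\infty\}$, which gives (1.2) on a countable set of points. Convexity then yields equality of sets when the interior is nonempty, and an enlargement of $\Gamma$ reduces the general case to that one. The closest later work we know is that of Pérez-Aros [8]. For measure-preserving $T$, his Theorem 3.1 contains the formula for closed values in a Polish space, without convexity. It is deduced from the ergodic theorem of Korf and Wets [6] on the epi-convergence of averages of random lower semicontinuous functions.

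Our purpose is to show that no averages are needed. For each set $U$ of a countable base, consider the event that $\Gamma$ misses $U$. The left side of (1.2) is determined by which of these events have positive probability. The right side is determined by which of them the orbit enters. For almost every orbit the two lists coincide, and this is the whole proof.

The ingredients are classical. A countable base is used in the same way in the textbook proof that almost every orbit of an ergodic map with a fully supported measure is dense (see [9, Chapter 1]). Describing a random function by its infima over countably many balls is the scalarization used in [6]. Passing from $\mathbb P^\star$ to $\mathbb P$ through invariant sets is standard in the theory of Gray and Kieffer [3].

One part of [4, Theorem 4.1] cannot be proved: **its $\mathbb P$-almost sure assertion is false as stated** (Example 3.3). We prove the $\mathbb P^\star$-almost sure assertion in full, under weaker hypotheses. For null-preserving $T$, we prove the $\mathbb P$-almost sure assertion in every case in which it is true, namely when $\wedge(\Gamma)=\wedge^\star(\Gamma)$. We also show that it always holds once a finite number of initial constraints, depending on $\omega$, is dropped.

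Section 2 collects the definitions and one elementary lemma. Section 3 contains the statement, the examples and the proof. Section 4 draws the consequence for scenario approximations of (1.1).

## 2. Definitions and preliminaries

Let $T:\Omega\to\Omega$ be measurable. The *orbit* of $\omega$ is the sequence $(T^i\omega)_{i\ge0}$. A set $A\in\mathcal A$ is *invariant* if $T^{-1}A=A$. The system $(\Omega,\mathcal A,\mathbb P,T)$ is *ergodic* if every invariant set has $\mathbb P$-measure $0$ or $1$. The map $T$ is *null-preserving* if $\mathbb P(A)=0$ implies $\mathbb P(T^{-1}A)=0$.

The system is *asymptotically mean stationary* (ams) if the limit

$$\mathbb P^\star(A)=\lim_{n\to\infty}\frac1n\sum_{i=0}^{n-1}\mathbb P(T^{-i}A) \tag{2.1}$$

exists for every $A\in\mathcal A$. This limit is a probability, called the *asymptotic mean* (see [3]). It is immediate from (2.1) that $T$ preserves $\mathbb P^\star$ and that $\mathbb P^\star=\mathbb P$ on invariant sets. We also write $\mathbb P^\star$ for its extension to the $\mathbb P^\star$-completion $\mathcal A^\star$ of $\mathcal A$.

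A *random closed set* is a map $\Gamma$ from $\Omega$ to the closed subsets of $E$, possibly empty, whose graph $\mathrm{Gr}(\Gamma)=\{(\omega,x):x\in\Gamma(\omega)\}$ belongs to $\mathcal A\otimes\mathcal B(E)$. We put

$$\wedge(\Gamma)=\{x\in E: x\in\Gamma(\omega)\ \ \mathbb P\text{-a.s.}\},\qquad \wedge^\star(\Gamma)=\{x\in E: x\in\Gamma(\omega)\ \ \mathbb P^\star\text{-a.s.}\}.$$

To know that the events mentioned in the introduction are measurable, we use the classical projection theorem [1, Theorem III.23].

**Proposition 2.1.** *Let $(\Omega,\mathcal A,\mathbb Q)$ be a probability space and $E$ a Polish space. The projection on $\Omega$ of any member of $\mathcal A\otimes\mathcal B(E)$ belongs to the $\mathbb Q$-completion of $\mathcal A$.*

Applying this to $\mathrm{Gr}(\Gamma)\cap(\Omega\times U)$ and taking complements gives

$$\{\omega:\Gamma(\omega)\cap U=\emptyset\}\in\mathcal A^\star\qquad\text{for every open }U\subseteq E. \tag{2.2}$$

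Proposition 2.1 has no other role. The earlier proofs need this measurability too. In [8] it is part of the definition of a measurable multifunction, and in [4] it is implicit when the enlargements of $\Gamma$ are treated as random sets.

All the dynamics we need is in the following standard fact.

**Lemma 2.2.** *Let the system be ams and ergodic, and let $A\in\mathcal A^\star$.*

(a) *If $\mathbb P^\star(A)=0$, then $\mathbb P^\star$-almost every orbit avoids $A$.*

(b) *If $\mathbb P^\star(A)>0$, then $\mathbb P^\star$-almost every orbit and $\mathbb P$-almost every orbit enter $A$ infinitely often.*

*Proof.* We may assume $A\in\mathcal A$, after replacing $A$ by a superset in (a), or a subset in (b), of the same measure. In case (a), each $T^{-i}A$ is $\mathbb P^\star$-null. In case (b), the set $B=\bigcap_{m\ge0}\bigcup_{i\ge m}T^{-i}A$ is invariant, so

$$\mathbb P(B)=\mathbb P^\star(B)=\lim_{m\to\infty}\mathbb P^\star\Big(\bigcup_{i\ge m}T^{-i}A\Big)\ge\mathbb P^\star(A)>0.$$

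By ergodicity, $\mathbb P(B)=\mathbb P^\star(B)=1$. $\square$

## 3. The representation formula

### 3.1. Statement

For $m\ge0$ and $\omega\in\Omega$, set

$$\Pi_m(\omega)=\bigcap_{i\ge m}\Gamma(T^i\omega).$$

These sets are closed and nondecreasing in $m$, and $\Pi_m(\omega)=\Pi_0(T^m\omega)$.

**Theorem 3.1.** *Let $E$ be a Polish space, $(\Omega,\mathcal A,\mathbb P,T)$ an ams ergodic system and $\Gamma$ a random closed set in $E$.*

(i) *For $\mathbb P^\star$-almost all $\omega$, one has $\Pi_0(\omega)=\wedge^\star(\Gamma)$.*

(ii) *For $\mathbb P$-almost all $\omega$, one has $\Pi_m(\omega)=\wedge^\star(\Gamma)$ for all sufficiently large $m$. In particular, $\Pi_0(\omega)\subseteq\wedge^\star(\Gamma)$.*

(iii) *Assume that $T$ is null-preserving. Then $\Pi_0(\omega)=\wedge^\star(\Gamma)$ for $\mathbb P$-almost all $\omega$ if and only if $\wedge(\Gamma)=\wedge^\star(\Gamma)$.*

**Remark 3.2.** The hypotheses of [4, Theorem 4.1] imply all those above, including that of (iii). Whenever $\mathbb P\ll\mathbb P^\star$, statement (i) alone gives (1.2) for both probabilities. This covers the stationary case, where $\mathbb P=\mathbb P^\star$. It also covers a bijective $T$ with measurable inverse, because a $\mathbb P^\star$-null set $N\in\mathcal A$ then lies in the invariant $\mathbb P^\star$-null set $\bigcup_{i\in\mathbb Z}T^iN$.

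### 3.2. Examples

The first example shows that the condition in (iii) does not follow from the hypotheses of [4].

**Example 3.3.** Let $\Omega=\{0,1\}$ with the uniform probability $\mathbb P$, and let $T0=T1=1$. The system is ams with $\mathbb P^\star=\delta_1$. Its only invariant sets are $\emptyset$ and $\Omega$. It is null-preserving, since the only $\mathbb P$-null set is empty. In $E=\mathbb R$, take

$$\Gamma(0)=\{0\},\qquad\Gamma(1)=[0,1].$$

The values are nonempty, compact and convex, and $\wedge(\Gamma)=\{0\}$ is nonempty. Thus every hypothesis of [4, Theorem 4.1] holds. However,

$$\Pi_0(0)=\{0\}\neq[0,1]=\wedge^\star(\Gamma),$$

so (1.2) fails with $\mathbb P$-probability $1/2$.

The step of [4] that fails is equation (4.9). For $x=1$, it averages along the orbit the variable $X$ with $X(0)=+\infty$ and $X(1)=0$. Every average starting from $\omega=0$ is infinite, while the $\mathbb P^\star$-expectation of $X$ is zero. So the ergodic theorem, in the form quoted in [4, Theorem 2.1], does not hold $\mathbb P$-almost surely for such variables.

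**Example 3.4.** The same failure occurs in every ams system for which $\mathbb P$ is not absolutely continuous with respect to $\mathbb P^\star$. Choose $N\in\mathcal A$ with $\mathbb P^\star(N)=0<\mathbb P(N)$, and let $\Gamma=\{0\}$ on $N$ and $\Gamma=[0,1]$ elsewhere. Then $\wedge(\Gamma)=\{0\}$ and $\wedge^\star(\Gamma)=[0,1]$, but $\Pi_0=\{0\}$ on $N$. In view of Remark 3.2, an ams ergodic system therefore satisfies (1.2) $\mathbb P$-almost surely for all random closed sets if and only if $\mathbb P\ll\mathbb P^\star$.

### 3.3. Proof of Theorem 3.1

*Proof of* (i). Let $(U_k)$ be a countable base of $E$, and put

$$A_k=\{\omega:\Gamma(\omega)\cap U_k=\emptyset\}.$$

These sets belong to $\mathcal A^\star$ by (2.2). Since the values of $\Gamma$ are closed, for every $x\in E$ we have

$$\{\omega:x\notin\Gamma(\omega)\}=\bigcup_{k:\ x\in U_k}A_k. \tag{3.1}$$

By definition, $x\notin\wedge^\star(\Gamma)$ means that the set (3.1) has positive $\mathbb P^\star$-measure, and $x\notin\Pi_0(\omega)$ means that the orbit of $\omega$ enters it. As the union is countable, this gives, for every $\omega$,

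$$E\setminus\wedge^\star(\Gamma)=\bigcup_{k:\ \mathbb P^\star(A_k)>0}U_k,\qquad\qquad E\setminus\Pi_0(\omega)=\bigcup_{k:\ \text{the orbit of }\omega\text{ enters }A_k}U_k. \tag{3.2}$$

Apply Lemma 2.2 to each of the countably many sets $A_k$. For $\mathbb P^\star$-almost all $\omega$, the two unions in (3.2) run over the same indices. $\square$

*Proof of* (ii). By (i), there is $G\in\mathcal A$ with $\mathbb P^\star(G)=1$ on which $\Pi_0=\wedge^\star(\Gamma)$. By Lemma 2.2 (b), for $\mathbb P$-almost all $\omega$ there are infinitely many $m$ with $T^m\omega\in G$. For these $m$ we have $\Pi_m(\omega)=\Pi_0(T^m\omega)=\wedge^\star(\Gamma)$. Since $\Pi_m(\omega)$ is nondecreasing in $m$, the equality holds for all large $m$. $\square$

*Proof of* (iii). Since $T$ is null-preserving, (2.1) gives $\mathbb P^\star\ll\mathbb P$, so $\wedge(\Gamma)\subseteq\wedge^\star(\Gamma)$. If $\Pi_0=\wedge^\star(\Gamma)$ holds $\mathbb P$-a.s., then $\wedge^\star(\Gamma)\subseteq\Gamma(\omega)$ holds $\mathbb P$-a.s., which gives $\wedge^\star(\Gamma)\subseteq\wedge(\Gamma)$.

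Conversely, suppose that $\wedge(\Gamma)=\wedge^\star(\Gamma)$, and let $D$ be a countable dense subset of this set. The event $\{\omega:D\not\subseteq\Gamma(\omega)\}$ is $\mathbb P$-null. Because $T$ is null-preserving, $\mathbb P$-almost every orbit avoids it. For such an orbit the closed set $\Pi_0(\omega)$ contains $D$, and hence contains $\wedge^\star(\Gamma)$. The opposite inclusion is in (ii). $\square$

## 4. Robust stochastic optimization

Let $f:\Omega\times E\to\overline{\mathbb R}$ be $\mathcal A\otimes\mathcal B(E)$-measurable, with $f(\omega,\cdot)$ lower semicontinuous for every $\omega$. Then $\Gamma(\omega)=\{x:f(\omega,x)\le0\}$ is a random closed set. For $n\ge m\ge0$, consider the scenario program

$$(O_{m,n}(\omega))\qquad\min h(x)\quad\text{subject to}\quad f(T^i\omega,x)\le0,\quad i=m,\dots,n.$$

The next result follows from Theorem 3.1 by the usual compactness argument, as in [4, Section 5.2].

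**Corollary 4.1.** *Let $E$ be Polish, the system ams and ergodic, and $f$ as above. Assume the following conditions.*

(a) *There is $K\in\mathcal A$ with $\mathbb P^\star(K)>0$ such that $\Gamma(\omega)$ is compact for all $\omega\in K$.*

(b) *The function $h:E\to\overline{\mathbb R}$ is lower semicontinuous and has a unique minimizer $\bar x$ on $\wedge^\star(\Gamma)$.*

*Then, for $\mathbb P$-almost all $\omega$ and every sufficiently large $m$ (depending on $\omega$), any sequence of solutions $x_n$ of $(O_{m,n}(\omega))$ satisfies $x_n\to\bar x$ and $h(x_n)\to h(\bar x)$. The same holds with $m=0$ for $\mathbb P^\star$-almost all $\omega$.*

*Proof.* By Theorem 3.1 and Lemma 2.2 (b), we may assume that $\Pi_m(\omega)=\wedge^\star(\Gamma)$ and that the orbit of $\omega$ enters $K$ infinitely often. The feasible sets of $(O_{m,n}(\omega))$ are then closed, decrease to $\wedge^\star(\Gamma)$, and are compact for large $n$. They all contain $\bar x$, so $h(x_n)\le h(\bar x)$. Any cluster point $y$ of $(x_n)$ therefore lies in $\wedge^\star(\Gamma)$ and satisfies $h(y)\le h(\bar x)$, which forces $y=\bar x$. By compactness $x_n\to\bar x$, and lower semicontinuity gives $h(x_n)\to h(\bar x)$. $\square$

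**Remark 4.2.** Under $\mathbb P$ one cannot always take $m=0$, so the $\mathbb P$-almost sure assertion of [4, Theorem 5.3] needs the same correction. In Example 3.3, let $f(\omega,x)$ be the distance from $x$ to $\Gamma(\omega)$, and let $h(x)=-x$. Then $\bar x=1$, whereas every program $(O_{0,n}(0))$ has the solution $0$.
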